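# On Large Deviation Equivalence of Statistical Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when two sequences of statistical experiments have the same error exponents in every decision problem. For each speed $a_n$ we define a distance which controls risks of order $e^{-a_n}$ on the logarithmic scale. At speed $1$ it is Le Cam's distance. At speed $n$ it controls the large deviation risks of Puhalskii and Spokoiny.

Our main result is that density estimation, Poisson processes and regular non-Gaussian regression are equivalent in this sense to Gaussian white noise in a wide zone of speeds, however low the smoothness of the unknown function. For independent sampling and a Hölder ball of smoothness $\beta\ne d/2$ on $[0,1]^d$, we find the zone exactly. Among the speeds $1\le a_n\le n$, equivalence holds if and only if
$$n^{1-2\beta/d}\ll a_n\ll n .$$
Thus below smoothness $d/2$, where Le Cam equivalence is false, the Gaussian approximation is restored for all decision problems at sufficiently high confidence levels.

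**Contents**

1. Introduction
2. The Large Deviation Distance between Statistical Experiments
3. An Equivalence Theorem
4. The Exact Zone for Hölder Classes
5. Statistical Applications

A. Appendix

## 1 Introduction

Comparing procedures by the exponential rates of their error probabilities goes back to Chernoff, 1952 and Bahadur, 1960. Puhalskii and Spokoiny, 1998 made a decision theory of it. They defined a large deviation (LD) counterpart of weak convergence of experiments, proved a minimax theorem and computed exact exponents in nonparametric models. Their error probabilities are of order $e^{-cn}$, and their answers depend on the noise distribution and on whether the design is random.

Classical decision theory also has a stronger notion, convergence in Le Cam's distance, under which these differences disappear. Brown and Low, 1996 and Nussbaum, 1996 showed that regression and density estimation are asymptotically equivalent to Gaussian white noise. The theory was developed by, among others, Grama and Nussbaum, 2002, Brown et al., 2004, Reiß, 2008, Ray and Schmidt-Hieber, 2018 and Jirak et al., 2026. Cai and Zhou, 2009 gave a version for unbounded losses.

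Le Cam equivalence has two limitations. An approximation in total variation says nothing about probabilities smaller than its own error. Also, equivalence fails when the smoothness does not exceed half the dimension; see Efromovich and Samarov, 1996 and Brown and Zhang, 1998.

Between the two theories lie the error probabilities $e^{-a_n}$ with $1\ll a_n\ll n$. Gaussian answers are known to appear there in particular problems. See Ermakov, 2012, 2025 for parametric estimation, and Korostelev and Leonov, 1995 for an iterated limit in pointwise regression. Our aim is to determine the speeds at which the *whole experiment* is Gaussian, for arbitrary decision spaces and losses which may change with $n$. For Hölder classes the zone turns out to be nonempty for every $\beta>0$. It always contains $n^{d/(2\beta+d)}$, the speed which corresponds to estimation at the optimal rate.

Section 2 defines the LD distance and the models. Section 3 proves equivalence for general classes of functions described by their Kolmogorov widths. Section 4 removes a logarithmic factor for Hölder classes and shows that neither end of the zone can be moved. Section 5 gives consequences for minimax error probabilities. Two auxiliary lemmas are proved in the appendix.

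Several ideas in the proofs are borrowed.

- Sample splitting and the coupling of likelihood processes are as in Nussbaum, 1996.
- The preliminary estimator is built from tests, as in Birgé, 1983. The treatment of additional observations follows Le Cam, 1974.
- Coupling a sum with a Gaussian vector through the quadratic variations of Skorokhod embeddings is the method of Eldan et al., 2020.
- Isometries between empirical and theoretical norms are used by Reiß, 2008. Lemma 3.2 rests on a matrix identity of Fuchs and Caves, 1995.
- The sign recovery problem of Section 4 is modelled on Brown and Zhang, 1998.

The step which gives access to large deviations is a minimax choice of the isometry. Its error satisfies an exponential inequality which does not involve the dimension (Lemma 3.3).

To our knowledge, the results for $a_n\to\infty$ are new, and they are the subject of the paper. The case $a_n=1$ is ordinary Le Cam equivalence. At the critical smoothness $\beta=d/2$ we locate the lower end of the zone only up to a power of $\log n$.

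## 2 The Large Deviation Distance between Statistical Experiments

Sample spaces are standard Borel, and decisions may be randomised. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. The constants $c_q,C_q$ may also depend on $q$.

### 2.1 Definition and first properties

For $a\ge1$ and probability measures $P,Q$, let
$$d_a(P,Q)=\sup_{0\le W\le1}\Big|\Big(\int W^a\,dP\Big)^{1/a}-\Big(\int W^a\,dQ\Big)^{1/a}\Big| .$$
This is a metric, and $d_1$ is the total variation distance.

**Definition 2.1** *For experiments $\mathcal E=(P_\theta,\theta\in\Theta)$ and $\mathcal F=(Q_\theta,\theta\in\Theta)$, put*
$$\Delta_a(\mathcal E,\mathcal F)=\max\Big\{\inf_K\sup_\theta d_a(KP_\theta,Q_\theta),\ \inf_{K'}\sup_\theta d_a(P_\theta,K'Q_\theta)\Big\},$$
*where $K,K'$ are Markov kernels. Sequences $\mathcal E_n$ and $\mathcal F_n$ are LD equivalent at speed $a_n$ if $\Delta_{a_n}(\mathcal E_n,\mathcal F_n)\to0$.*

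For losses $0\le W_\theta\le1$, the LD risk of a decision at $\theta$ is $(E_\theta W_\theta^a)^{1/a}$. Puhalskii and Spokoiny, 1998 use $a=n$. For mutually absolutely continuous $P,Q$ and real $q$, write
$$\psi_q(P,Q)=\log\int (dP/dQ)^q\,dQ .$$

**Lemma 2.1**

*(i) Markov kernels do not increase $d_a$. Hence $\Delta_a$ obeys the triangle inequality, and any LD risk function in one experiment can be reproduced in the other, uniformly in $\theta$, to within any number exceeding $\Delta_a$.*

*(ii) Let $P,Q$ be laws on a product space with the same first marginal $\nu$. If their conditional laws are within $\eta$ in $d_a$ outside a set $A$, then $d_a(P,Q)\le\eta+\nu(A)^{1/a}$.*

*(iii) If $\psi_q(P_n,Q_n)\le o(a_n)$ for each real $q$, then $d_{a_n}(P_n,Q_n)\to0$.*

**Proof** For (i), use the function $(KW^a)^{1/a}$ in the definition. For (ii), the conditional $L_a$-norms of $W$ differ by at most $\eta+1_A$, and Minkowski's inequality applies.

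For (iii), denote by $u$ and $v$ the $L_{a_n}$-norms of $W$ under $P_n$ and $Q_n$. For $q>1$, Hölder's inequality gives
$$u\le e^{\psi_q/(qa_n)}v^{1-1/q}\le v+1/q+o(1).$$
The opposite bound follows from $\psi_q(Q,P)=\psi_{1-q}(P,Q)$. Let $q\to\infty$. $\square$

If $P,Q$ have densities $e^\lambda,e^{\lambda'}$ relative to a probability measure with expectation $E$, then
$$\psi_q(P,Q)\le C_q\,E(\lambda-\lambda')^2e^{C_q(|\lambda|+|\lambda'|)} . \tag{2.1}$$
Indeed, $e^{\psi_q}-1=Ee^{\lambda'}\big(e^{qy}-1-q(e^y-1)\big)$ with $y=\lambda-\lambda'$.

### 2.2 The models

Let $J$ be a nondegenerate compact interval. Let $p(x,u)>0$, $u\in J$, be a jointly measurable function on a $\sigma$-finite measure space $(\mathcal X,\mu)$. We assume

$(P)$ *there are measurable $\ell$ and $r$ such that, for all $u,v\in J$,*
$$\log\frac{p(x,v)}{p(x,u)}=(v-u)\ell(x,u)+(v-u)^2r(x,u,v),\qquad \int\ell^2p(x,u)\,d\mu=1,$$
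$$\int e^{c(|\ell|+|r|)}p(x,u)\,d\mu\le C,\qquad \int\big(\sqrt{p(x,u)}-\sqrt{p(x,v)}\big)^2d\mu\ge c(u-v)^2 .$$

The normalisation of $\ell$ means that $u$ is measured on the variance stabilising scale.

The parameter set $\Theta$ consists of measurable functions $\theta:\mathcal Z\to J$. Given a probability measure $\Pi$ on $\mathcal Z$, we consider three experiments.

- *Poisson process.* We observe a Poisson process on $\mathcal Z\times\mathcal X$ with intensity $n\,p(x,\theta(z))\,\Pi(dz)\mu(dx)$.
- *I.i.d. sample.* We observe $n$ independent points with law $p(x,\theta(z))\,\Pi(dz)\mu(dx)$. Here this is assumed to be a probability measure for all $\theta\in\Theta$.
- *Deterministic design.* We observe independent $X_k$ with densities $p(\cdot,\theta(z_{k,n}))$, $k\le n$. Here all the $p(\cdot,u)$ are assumed to be probability densities.

Put $\Pi_n=\Pi$ in the first two cases, and let $\Pi_n$ be the empirical measure of the design in the third. Denote by $\|\cdot\|_n$ the norm of $L_2(\Pi_n)$. The accompanying Gaussian experiment $\mathcal G_n$ is
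$$dY=\theta\,d\Pi_n+n^{-1/2}d\mathbb W,$$
where $\mathbb W$ is white noise with control measure $\Pi_n$.

We assume that, for some $s>0$ and $0<\kappa\le1$,

$(\Theta.1)$ *for each $m\ge1$ there is a linear space $V_m$ of bounded functions, of dimension at most $m$, such that every $\theta\in\Theta$ is within $Cm^{-s}$ of $V_m$ in the uniform norm;*

$(\Theta.2)$ $\|\theta-\theta'\|_\infty\le C(\|\theta-\theta'\|_n+1/n)^\kappa$ *for all $\theta,\theta'\in\Theta$.*

A Hölder ball of smoothness $\beta$ on $[0,1]^d$ satisfies both conditions with $s=\beta/d$, for Lebesgue measure and for regular grids.

**Example 2.1** *Density Estimation*

Let $\mathcal X$ be a single point, $J\subset(0,\infty)$ and $p(u)=u^2/4$. Then $(P)$ holds with $\ell=2/u$. The sample has density $f$, where $\theta=2\sqrt f$.

**Example 2.2** *Non-Gaussian Regression*

Let $p(x,u)=p(x-u)$, where the density $p$ has Fisher information $1$ and $(\log p)''$ is bounded. Then $r$ is bounded, and $\int e^{h\ell}p\le e^{Ch^2}$ because $\int p(x-h)\,dx=1$. The last inequality in $(P)$ follows from Fatou's lemma and compactness. After scaling, this covers normal, logistic, Student and Cauchy errors.

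## 3 An Equivalence Theorem

**Theorem 3.1** *Assume $(P)$, $(\Theta.1)$ and $(\Theta.2)$. Let $a_n\ge1$ satisfy*
$$\frac{a_n}{n}\to0,\qquad \frac{a_n}{n^{1-2s}\log^7n}\to\infty . \tag{3.1}$$
*Then each of the three experiments of Section 2.2 is LD equivalent to $\mathcal G_n$ at speed $a_n$.*

The proof occupies this section. We write $a=a_n$, take $n$ large, and put
$$H=n^{1/(2s+1)},\qquad \alpha=\frac{H+a}{n},\qquad \omega=\log\frac1\alpha,\qquad \bar a=\omega a .$$
Thus $\alpha\to0$, $\omega\to\infty$, $\omega\le\log n$ and $H+\bar a\le n\omega\alpha=o(n)$.

### 3.1 Reduction to arrays

Condition $(\Theta.1)$ implies that $\Theta$ has uniform $\varepsilon$-nets of cardinality at most $\exp(C\varepsilon^{-1/s})$. To see this, write $\theta$, up to an error $C2^{-Ks}$, as a sum over $k\le K$ of elements of $V_{2^k}+V_{2^{k-1}}$ of norm at most $C2^{-ks}$. Covering the $k$-th ball with precision $2^{-Ks+k-K}$ takes entropy $C2^k(K-k+1)$. These entropies add up to at most $C2^K$.

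In all our experiments,
$$\psi_q(P_{n,\theta},P_{n,\theta'})\le C_q\,n\|\theta-\theta'\|_n^2\qquad\text{if }\|\theta-\theta'\|_\infty\le c_q . \tag{3.2}$$
For independent observations this follows from $(P)$ and (2.1). For Poisson processes, $\psi_q$ is the integral of $e^{qy}-1-q(e^y-1)$ against the second intensity, where $y$ is the logarithm of the ratio of the intensities. For $\mathcal G_n$ it equals $q(q-1)n\|\theta-\theta'\|_n^2/2$.

By Lemma 2.1(iii), we may therefore replace $\Theta$ by a finite $1/n$-net. No constant below depends on its cardinality.

In the Poisson model, partition $\mathcal Z$ into finitely many cells on which every $\theta$ oscillates by at most $1/n$. By (3.2) again, we may replace $\theta$ on each cell by its value at one point, both in this model and in $\mathcal G_n$. The marks $x$ observed in each cell are then sufficient. Split them at random into equal pieces, so that $n\Pi(\text{cell})$ divided by the number of pieces is at most $1$. Null cells are discarded.

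The Poisson and deterministic design models now have the same form. There are points $z_i$, weights $0<w_i\le1$ with $\sum_{i\le N}w_i=n$, and independent observations $X_i\sim P_{i,\theta(z_i)}$. By sufficiency, $\mathcal G_n$ becomes the array of independent $Y_i\sim\mathcal N(w_i\theta(z_i),w_i)$. We write $g_i=g(z_i)$. Condition $(\Theta.2)$ persists with $\|g\|_n^2$ replaced by $n^{-1}\sum w_ig_i^2$.

Both arrays satisfy the following condition.

$(A)$ *For $u,v\in J$, we have $\log dP_{i,v}/dP_{i,u}=(v-u)\xi_i+(v-u)^2r_i$, where $\xi_i$ does not depend on $v$. Under $P_{i,u}$,*
$$E\xi_i=0,\qquad E\xi_i^2=w_i,\qquad E(|\xi_i|+|r_i|)^2e^{c(|\xi_i|+|r_i|)}\le Cw_i .$$
*Moreover, $\int\sqrt{dP_{i,u}\,dP_{i,v}}\le e^{-cw_i(u-v)^2}$.*

For the Gaussian array this is immediate. Next, $(P)$ gives
$$\int\big(p(x,v)-p(x,u)\big)d\mu=(v-u)\int\ell\,p(x,u)\,d\mu+O((v-u)^2).$$
For deterministic design the left side vanishes, so $E\ell=0$ and $(A)$ follows.

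For a Poisson piece, $\xi_i$ is the centred sum of $\ell$ over the marks. Then $|\xi_i|+|r_i|\le S+Cw_i$, where $S$ is the sum of $|\ell|+|r|$ over the marks. Differentiating the compound Poisson Laplace transform twice gives $ES^2e^{cS}\le Cw_i$. The affinity equals $\exp\big(-\frac12w_i\int(\sqrt{p(x,u)}-\sqrt{p(x,v)})^2d\mu\big)$. This checks $(A)$.

### 3.2 Localisation

For a large constant $C_1$, put
$$\rho=C_1(\omega\alpha)^{\kappa/2},\qquad \Lambda_0=\int_0^\rho y\min(y^{-1/s},H)\,dy,\qquad \Lambda=C_1(\rho^2\bar a+\Lambda_0).$$
Let $\Theta(\theta_0)$ be the set of $\theta\in\Theta$ for which $g=\theta-\theta_0$ satisfies
$$\|g\|_\infty\le\rho,\qquad \sum w_ig_i^2\le C_1(H+\bar a),\qquad \sum w_ig_i^4\le\Lambda . \tag{3.3}$$

**Lemma 3.1** *Let an array satisfy $(A)$. Let $I$ contain each index independently with probability $1/2$. There is an estimator $\hat\theta\in\Theta$, based on $I$ and $(X_i,i\in I)$, such that $P_\theta(\theta\notin\Theta(\hat\theta))\le e^{-\bar a}$ for all $\theta$.*

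**Proof** Let $\varepsilon_k=2^{-k}$ for $k\ge k_0$, where $k_0$ is a large constant. Take $\varepsilon_k$-nets $\mathcal N_k\subset\Theta$ as above, and denote by $\theta^k$ a point of $\mathcal N_k$ nearest to $\theta$. For $f,f'\in\mathcal N_k$ and a constant $L$, put
$$A=\{i:|f_i-f_i'|>L\varepsilon_k\},\qquad S_k(f,f')=\sum_{i\in A}w_i(f_i-f_i')^2 .$$
Say that $f'$ beats $f$ if the likelihood of $(X_i,i\in A\cap I)$ at $f'$ is at least that at $f$. By $(A)$,
$$P_f(f'\text{ beats }f)\le\prod_{i\in A}\tfrac12\big(1+e^{-cw_i(f_i-f'_i)^2}\big)\le e^{-cS_k}.$$
If $f=\theta^k$, then (2.1) shows that $\psi_2(P_\theta,P_f)$, computed on the coordinates in $A$, is at most $C\varepsilon_k^2\sum_Aw_i\le CS_k/L^2$. For large $L$, the Cauchy–Schwarz inequality gives $P_\theta(f'\text{ beats }\theta^k)\le e^{-cS_k}$.

Reject a parameter $\theta$ if, for some $k$, the point $\theta^k$ is beaten by an $f'\in\mathcal N_k$ with $S_k(\theta^k,f')\ge L'(\varepsilon_k^{-1/s}+\bar a)$. For large $L'$, the union bound shows that the true parameter is rejected with probability at most $e^{-\bar a}$. Let $\hat\theta$ be any parameter which is not rejected, or an arbitrary one if there is none.

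Suppose that $\theta$ is not rejected. One of $\theta^k,\hat\theta^k$ beats the other, so $S_k(\theta^k,\hat\theta^k)<L'(\varepsilon_k^{-1/s}+\bar a)$ for all $k$. Put $g=\theta-\hat\theta$ and $F(y)=\sum w_i(|g_i|-y)_+^2$. Since $F((L+2)\varepsilon_k)\le S_k(\theta^k,\hat\theta^k)$ and $F$ is nonincreasing,
$$F(y)\le C(y^{-1/s}+\bar a),\qquad y>0 .$$
Hence $F(0)\le2F(H^{-s})+2nH^{-2s}\le C(H+\bar a)$. This is the second bound in (3.3), and $(\Theta.2)$ gives the first. The third follows from $\sum w_ig_i^4=12\int_0^\rho yF(y)\,dy$. $\square$

### 3.3 Comparison of weighted norms

Fix $\theta_0$ and a set $I$ of indices. In this subsection and the next, $i$ runs over $I$. Let $\mathcal C\subset R^I$ be the finite set of vectors $g=\theta-\theta_0$, $\theta\in\Theta(\theta_0)$. For $b\in R_+^I$ write $\|h\|_b^2=\sum b_ih_i^2$. Products and square roots of vectors are taken coordinatewise.

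Call a family $(h^j)$ *admissible* if
$$h^j=\sum_{g\in\mathcal C}O_{jg}\sqrt{\pi_g}\,g$$
for an orthogonal matrix $O$ and a probability vector $\pi$. For any vectors $v_g$ in a Euclidean space,
$$\sum_j\Big|\sum_gO_{jg}\sqrt{\pi_g}\,v_g\Big|^2=\sum_g\pi_g|v_g|^2\le\max_g|v_g|^2 . \tag{3.4}$$
Define
$$D^2(b,b')=\max\sum_j\big(\|h^j\|_b-\|h^j\|_{b'}\big)^2,$$
the maximum being over admissible families. Then $D$ obeys the triangle inequality, and (3.4) gives
$$D^2(b,b')\le\max_{g\in\mathcal C}\sum_i\big(\sqrt{b_i}-\sqrt{b_i'}\big)^2g_i^2 . \tag{3.5}$$

**Lemma 3.2** *There is a matrix $U=U(b,b')$, Borel in $(b,b')$ and of operator norm at most $1$, such that*
$$\|g\|_b^2+\|g\|_{b'}^2-2\langle U\sqrt b\,g,\sqrt{b'}\,g\rangle\le D^2(b,b')\qquad\text{for all }g\in\mathcal C .$$

**Proof** The left side is affine in $U$. By the minimax theorem, it suffices to bound its average under a given $\pi$. Let $X$ and $Y$ be the matrices with columns $\sqrt{\pi_g}\sqrt b\,g$ and $\sqrt{\pi_g}\sqrt{b'}\,g$. We claim that, for some contraction $U$ and orthonormal basis $(e_j)$,
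$$\operatorname{tr}(Y^\top UX)=\sum_j|Xe_j|\,|Ye_j| .$$

Suppose first that $X$ and $Y$ have full column rank. Let $S$ be the positive definite solution of $SX^\top XS=Y^\top Y$. Then $Y=UXS$ for a partial isometry $U$, and an eigenbasis of $S$ has the required property. In general, append $\eta$ times the identity matrix below $X$ and $Y$. Let $\eta\to0$ along a subsequence on which $U$ and the basis converge, and take the upper left block of the limit.

The average in question is now $\sum_j(|Xe_j|-|Ye_j|)^2\le D^2(b,b')$. A Borel choice exists because $U$ can be taken to minimise a continuous function over a fixed compact set. $\square$

In the next two lemmas, the $\delta_i$ are independent random variables with values in $[0,1]$ and means $b_i$.

**Lemma 3.3** *For $0\le\lambda\le1/(18\rho^2)$,*
$$\log Ee^{\lambda D^2(\delta,b)}\le4\lambda\,ED^2(\delta,b).$$

**Proof** Put $A_j=\|h^j\|_\delta^2$, $B_j=\|h^j\|_b^2$ and
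$$Z=\max\sum_j\frac{(A_j-B_j)^2}{A_j+B_j},$$
where $0/0=0$. Then $D^2\le Z\le2D^2$. Take a maximising family and let $y_j=(A_j-B_j)/(A_j+B_j)\in[-1,1]$. Denote by $Z_i'$ the value of $Z$ when $\delta_i$ is replaced by an independent copy $\delta_i'$.

We have $(A-B)^2/(A+B)\ge2y(A-B)-y^2(A+B)$, with equality at $(A_j,B_j,y_j)$. Hence
$$Z-Z_i'\le(\delta_i-\delta_i')\sum_j(2y_j-y_j^2)(h_i^j)^2 .$$
By (3.4), $\sum_j(h_i^j)^2\le\rho^2$. Also $E[(\delta_i-\delta'_i)^2\mid\delta]\le\delta_i+b_i$. So the Cauchy–Schwarz inequality yields
$$V_+:=\sum_iE[(Z-Z_i')_+^2\mid\delta]\le9\rho^2\sum_jy_j^2(A_j+B_j)=9\rho^2Z .$$
By Boucheron et al., 2003, Theorem 5, the inequality $V_+\le\gamma Z$ implies
$$\log Ee^{\lambda(Z-EZ)}\le\frac{\lambda^2\gamma\,EZ}{1-\gamma\lambda},\qquad 0<\lambda<1/\gamma .$$
For $\gamma\lambda\le1/2$ we obtain $\log Ee^{\lambda Z}\le2\lambda EZ$. $\square$

**Lemma 3.4** *Let $1\le m\le n$ and $\sum b_i\le Cn$. Put $R_m=\sum_{1\le 2^k\le m}2^{k/2}\min(\rho,2^{-ks})$. Then*
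$$ED^2(\delta,b)\le C\Big(R_m^2\log n+m^{-2s}\sum b_i\Big).$$

**Proof** Denote by $\gamma_k$ the $k$-th term of $R_m$. Each $g\in\mathcal C$ is within $C\min(\rho,2^{-ks})$ of $V_{2^k}$. So, up to a uniform error $Cm^{-s}$, it is a sum of vectors $v_k$, $2^k\le m$, which lie in fixed spaces of dimension at most $2^{k+1}$ and satisfy $\|v_k\|_\infty\le C\min(\rho,2^{-ks})$.

By the theorem of John, 1948, an $l$-dimensional normed space has a Euclidean norm lying between the given norm and $\sqrt l$ times it. Hence $v_{k,i}=\langle u_k,\phi_{k,i}\rangle$, where $|u_k|\le C\gamma_k$, and the vectors $\phi_{k,i}$ have norm at most $1$ and do not depend on $g$. Stack the vectors $\sqrt{\gamma_k/R_m}\,\phi_{k,i}$ into $\phi_i$, and the vectors $\sqrt{R_m/\gamma_k}\,u_k$ into $u_g$. Then
$$|g_i-\langle u_g,\phi_i\rangle|\le Cm^{-s},\qquad |\phi_i|\le1,\qquad |u_g|\le CR_m,$$
in a space of dimension at most $4n$. By (3.4),
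$$D(\delta,b)\le CR_m\Gamma+Cm^{-s}\Big(\sum(\delta_i+b_i)\Big)^{1/2},$$
where
$$\Gamma=\sup_{|u|=1}\Big|\Big(\sum\delta_i\langle u,\phi_i\rangle^2\Big)^{1/2}-\Big(\sum b_i\langle u,\phi_i\rangle^2\Big)^{1/2}\Big| .$$
Lemma A.2 gives $E\Gamma^2\le C\log n$. $\square$

### 3.4 The local experiments

**Lemma 3.5** *Over the parameter set $\Theta(\theta_0)$, the $\Delta_a$-distance between the experiments $(X_i,i\in I)$ and $(Y_i,i\in I)$ tends to zero, uniformly in $\theta_0$ and $I$.*

**Proof** *Step 1: the coupling.* Let $\xi_i$ be the scores in $(A)$ at $u=\theta_0(z_i)$. Lemma A.1 provides independent martingales
$$M_i(t)=\int_0^t\sqrt{\delta_i}\,dB_i,\qquad 0\le\delta_i\le1,\qquad E\delta_i(t)=b_i(t):=w_i\varphi(t),$$
such that $M_i(\infty)$ has the law of $\xi_i$. Here $\varphi$ is a fixed probability density with tail $\bar\varphi(t)=\int_t^\infty\varphi\le Ce^{-ct^{1/4}}$.

Independently for each $i$, draw $X_i$ from its conditional law under $\theta_0$ given $\xi_i=M_i(\infty)$. Let $U_t=U(\delta(t),b(t))$, let $B'$ be an independent Brownian motion in $R^I$, and put
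$$d\tilde B=U_t\,dB+(1-U_tU_t^\top)^{1/2}dB',\qquad G_i(t)=\int_0^t\sqrt{b_i}\,d\tilde B_i,\qquad Y_i=w_i\theta_0(z_i)+G_i(\infty).$$
By Lévy's characterisation, $\tilde B$ is a standard Brownian motion. So $X$ and $Y$ have the laws corresponding to $\theta_0$. Call the underlying measure $\mathbb P$.

Let $T=C_2\omega^4$ with a large constant $C_2$. Note that $T\rho^2\omega\to0$. For $g=\theta-\theta_0\in\mathcal C$, define probability measures $\mathbb P_k=\exp(\sum_i\lambda_{k,i})\,\mathbb P$ by
$$\lambda_{1,i}=g_i\xi_i+g_i^2r_i,\qquad \lambda_{2,i}=g_iM_i(T)-\tfrac12g_i^2\langle M_i\rangle_T,$$
$$\lambda_{3,i}=g_iG_i(T)-\tfrac12g_i^2\langle G_i\rangle_T,\qquad \lambda_{4,i}=g_iG_i(\infty)-\tfrac12g_i^2w_i .$$
The density of $\mathbb P_1$ is the likelihood ratio of $X$, and the density of $\mathbb P_4$ is that of $Y$.

As kernels, take the $\mathbb P$-conditional laws of $Y$ given $X$ and of $X$ given $Y$. They do not depend on $\theta$. The first is unchanged under $\mathbb P_1$ and the second under $\mathbb P_4$. By Lemma 2.1(i), the error of each is at most $d_a(\mathbb P_1,\mathbb P_4)$. It therefore suffices to show that $\psi_q\le o(a)$, uniformly, for each consecutive pair of the four measures.

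*Step 2: the outer pairs.* By independence of Gaussian increments,
$$\psi_q(\mathbb P_4,\mathbb P_3)=\tfrac12q(q-1)\bar\varphi(T)\sum w_ig_i^2 .$$
The quantity $\psi_q(\mathbb P_1,\mathbb P_2)$ is a sum over $i$, and we apply (2.1) to each term. Put $Z_i=\sup_t|M_i(t)|+|r_i|$. By $(A)$ and Lemma A.1, $EZ_i^2e^{cZ_i}\le Cw_i$. For large $n$,
$$C_q(|\lambda_{1,i}|+|\lambda_{2,i}|)\le C_q(2\rho Z_i+\rho^2T)\le1+cZ_i/2 .$$
Further,
$$\lambda_{1,i}-\lambda_{2,i}=g_i\big(M_i(\infty)-M_i(T)\big)+g_i^2\big(r_i+\tfrac12\langle M_i\rangle_T\big).$$
We have $E(M_i(\infty)-M_i(T))^2=w_i\bar\varphi(T)$ and $E\langle M_i\rangle_\infty^k\le Cw_i$ for $k=2,4$. Using the Cauchy–Schwarz inequality and the bound $e^{cZ/2}\le C+Ze^{cZ/2}$, we get
$$E\big(M_i(\infty)-M_i(T)\big)^2e^{cZ_i/2}\le Cw_i\bar\varphi(T)^{1/2},\qquad E\big(r_i^2+\langle M_i\rangle_T^2\big)e^{cZ_i/2}\le Cw_i .$$
By (3.3), both outer pairs therefore satisfy
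$$\psi_q\le C_q\big(\bar\varphi(T)^{1/2}(H+\bar a)+\Lambda\big). \tag{3.6}$$

*Step 3: the middle pair.* Denote by $E_2$ expectation under $\mathbb P_2$. By Girsanov's theorem, $d\mathbb P_3/d\mathbb P_2=\exp(L_T-\frac12\langle L\rangle_T)$, where $L$ is a $\mathbb P_2$-martingale with the same bracket as $\sum g_i(G_i-M_i)$. By Lemma 3.2,
$$\langle L\rangle_T=\int_0^T\Big(\|g\|_{\delta}^2+\|g\|_{b}^2-2\langle U_t\sqrt{\delta}\,g,\sqrt{b}\,g\rangle\Big)dt\le\int_0^TD^2(\delta(t),b(t))\,dt .$$
The Cauchy–Schwarz inequality gives
$$\psi_q(\mathbb P_3,\mathbb P_2)\le\tfrac12\log E_2\exp\big((2q^2-q)\langle L\rangle_T\big).$$

Under $\mathbb P_2$ the $\delta_i(t)$ are still independent, with means $\bar b_i(t)=Ee^{\lambda_{2,i}}\delta_i(t)$. By the triangle inequality in $L_2(\mathbb P)$,
$$\Big(\sqrt{\bar b_i}-\sqrt{b_i}\Big)^2\le E\big(e^{\lambda_{2,i}/2}-1\big)^2\le-E\lambda_{2,i}\le\tfrac12w_ig_i^2 . \tag{3.7}$$
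Hence $\sum\bar b_i(t)\le2n\varphi(t)+n\rho^2$. Also, (3.5), (3.3) and the Cauchy–Schwarz inequality give $D^2(\bar b,b)\le\Lambda/2$. Thus $D^2(\delta,b)\le2D^2(\delta,\bar b)+\Lambda$.

For any bounded process $V_t$, Jensen's inequality implies
$$\log E_2\exp\Big(\frac1T\int_0^TV_t\,dt\Big)\le\frac1T\int_0^T\log E_2e^{V_t}\,dt .$$
Take $V_t=C_qT\,D^2(\delta(t),\bar b(t))$. Since $T\rho^2\to0$, Lemma 3.3 applies, and we conclude that
$$\psi_q(\mathbb P_3,\mathbb P_2)\le C_q(T\Lambda+\mathcal I),\qquad \mathcal I=\int_0^TE_2D^2(\delta(t),\bar b(t))\,dt . \tag{3.8}$$
Lemma 3.4 with $m=n$ gives $\mathcal I\le C(TR_n^2\log n+n^{1-2s})$.

*Step 4: the orders of the terms.* We have $H/a\le(2/\alpha)^{1/(2s)}$. This is clear if $a\ge H$, and otherwise $\alpha\le2H^{-2s}$. By the choice of $C_2$, the factor $\bar\varphi(T)^{1/2}$ is bounded by a constant times any prescribed power of $\alpha$. So the first term in (3.6) is $o(a)$. Next, $T\rho^2\bar a=o(a)$ and $n^{1-2s}=o(a)$.

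It remains to bound $T\Lambda_0+TR_n^2\log n$, where $T\le C\log^4n$.

- If $s<1/2$, then $\Lambda_0\le CH^{1-2s}$ and $R_n^2\le Cn^{1-2s}$, so (3.1) applies.
- If $s=1/2$, then $\Lambda_0\le C\log n$ and $R_n^2\le C\log^2n$, so (3.1) applies.
- If $s>1/2$, then $\Lambda_0+R_n^2\le C\rho^{2-1/s}$. The product $\rho^{2-1/s}\log^5n$ is $o(a)$, because either $a\ge\sqrt n$ or $\rho\le n^{-c}$.

Thus (3.6) and (3.8) are $o(a)$, and Lemma 2.1(iii) ends the proof. $\square$

### 3.5 Proof of Theorem 3.1

Let $I$ be the random set of Lemma 3.1. It is ancillary. Consider the experiments
$$(I,X),\qquad (I,X_I,Y_{I^c}),\qquad (I,Y).$$
To pass between the first two, keep $(I,X_I)$, compute $\hat\theta$, and apply the kernels of Lemma 3.5 with $\theta_0=\hat\theta$ to the other coordinates. By Lemma 2.1(ii), the error is at most $o(1)+e^{-\bar a/a}\to0$. To pass between the last two, do the same with $\hat\theta$ computed from $(I^c,Y_{I^c})$. This proves the theorem for the Poisson and deterministic design models.

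We finally compare the i.i.d. sample with the Poisson process. The latter is a sample of size $\nu$, where $\nu$ is an ancillary Poisson variable with mean $n$. Since $\bar a=o(n)$,
$$P(|\nu-n|>\sqrt{n\bar a})\le2e^{-c\bar a}.$$
By Lemma 2.1(ii), it suffices to compare, uniformly, samples of sizes $n'$ and $n''$ with $n/2\le n'\le n''\le n'+\sqrt{n\bar a}$. In one direction we discard observations.

In the other direction, extract from the $n'$ observations a Poisson sample of mean size $n/4$. This fails with probability at most $e^{-cn}$. Section 3.1 and Lemma 3.1, with $n/4$ in place of $n$ and the same $\bar a$, yield an estimator $\hat\theta\in\Theta$ such that
$$\|\hat\theta-\theta\|_\infty\le C\rho,\qquad n\|\hat\theta-\theta\|_n^2\le C(H+\bar a),$$
outside an event whose probability to the power $1/a$ tends to zero.

Append $n''-n'$ independent observations simulated under $\hat\theta$. Conditionally on the first $n'$ observations and $\hat\theta$, and outside the exceptional event, (3.2) gives
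$$\frac{\psi_q}{a}\le C_q\frac{\sqrt{n\bar a}\,(H+\bar a)}{na}\le C_q\Big(\sqrt{\omega H^{1-2s}/a}+\omega^{3/2}\alpha^{1/2}\Big)\to0 .$$
Lemma 2.1 completes the proof. $\square$

**Remark 3.1** *If $s<1/2$, then $H^{1-2s}$ is smaller than $n^{1-2s}$ by a power of $n$. So the logarithm in (3.1) has been used only to make the integral $\mathcal I$ in (3.8) of order $o(a)$.*

## 4 The Exact Zone for Hölder Classes

Let $\Pi$ be Lebesgue measure on $[0,1]^d$ and let $s=\beta/d$. Denote by $\Sigma(\beta,M)$ the set of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $M$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. We consider the i.i.d. sample in two settings.

- *Regression with random design.* The $p(\cdot,u)$ are probability densities satisfying $(P)$, and $\Theta$ consists of the $J$-valued elements of $\Sigma(\beta,M)$. Some constant $u_0$ with $|u_0|<M$ is interior to $J$.
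- *Density estimation.* The function $p$ is that of Example 2.1, and $\Theta$ consists of the $J$-valued elements of $\Sigma(\beta,M)$ with $\int\theta^2/4=1$. The constant $u_0=2<M$ is interior to $J$.

**Theorem 4.1** *Let $\beta\ne d/2$ and $1\le a_n\le n$. In both settings, the sample is LD equivalent to Gaussian white noise at speed $a_n$ if and only if*
$$\frac{a_n}{n^{1-2\beta/d}}\to\infty\qquad\text{and}\qquad\frac{a_n}n\to0 . \tag{4.1}$$
*For every $\beta>0$, if (4.1) fails, then there are decision problems whose minimax LD risks in the two experiments stay apart along a subsequence.*

### 4.1 Sufficiency

By Theorem 3.1, we may assume that $s<1/2$ and $a\le n^{1-s}$. Then $\rho\le n^{-c}$ and $n\rho^2\ge1$. By Remark 3.1, it suffices to prove that $\mathcal I\le Cn^{1-2s}$.

In Section 3.1, take as cells the dyadic cubes of a very fine generation, represented by their centres. Choose it so fine that, on each dyadic cube $Q$ of volume at least $1/n$, every polynomial $f$ of degree at most $\lceil\beta\rceil$ satisfies
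$$\sup_Qf^2\le C\times(\text{the mean of }f^2\text{ over the centres in }Q). \tag{4.2}$$
Split all cells into the same number of pieces. Take this number so large that, with probability at least $1-e^{-n}$, both $I$ and $I^c$ contain at least a third of the pieces of each cell. Since $e^{-n/a}\to0$, we need to consider only such sets $I$.

Suppose first that $\varphi(t)\le2\rho^2$. Then $\sum\bar b_i(t)\le5n\rho^2$, and we use Lemma 3.4 with $m=n\rho^2$. These values of $t$ contribute to $\mathcal I$ at most $CT(n\rho^2)^{1-2s}\log n=o(n^{1-2s})$.

Now let $\varphi(t)>2\rho^2$. By (3.7), $b_i/4\le\bar b_i\le9b_i/4$. So the total $\bar b$-weight of a cell is comparable to $n\varphi(t)$ times its volume, and (4.2) holds for $\bar b$-weighted means.

Let $K$ be the largest integer with $2^{Kd}\le n\varphi(t)$. For $0\le k\le K$, let $S_k$ be the $\|\cdot\|_{\bar b}$-orthogonal projection onto the functions which are polynomials of degree at most $\lceil\beta\rceil$ on each dyadic cube of side $2^{-k}$. Put $S_{-1}=0$. By (4.2), $S_k$ is bounded in the uniform norm. It reproduces Taylor polynomials, so
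$$|g-S_kg|+|(S_k-S_{k-1})g|\le C2^{-k\beta},\qquad g\in\mathcal C . \tag{4.3}$$

For a cube $Q$, let $\zeta_Q$ be the supremum of $|\sum_{z_i\in Q}(\delta_i-\bar b_i)f(z_i)|$ over polynomials $f$ of degree at most $2\lceil\beta\rceil$ with $\sum_{z_i\in Q}\bar b_if(z_i)^2\le1$. Expansion in an orthonormal basis shows that $E_2\zeta_Q^2\le C$.

Write $(S_Kh)^2$ as the sum over $k$ of $(S_kh-S_{k-1}h)(S_kh+S_{k-1}h)$. Since $\|S_kh\|_{\bar b}\le\|S_Kh\|_{\bar b}$, the Cauchy–Schwarz inequality gives
$$\big|\|S_Kh\|_\delta^2-\|S_Kh\|_{\bar b}^2\big|\le2\|S_Kh\|_{\bar b}\sum_{k\le K}\Big(\sum_Q\zeta_Q^2\sup_Q|(S_k-S_{k-1})h|^2\Big)^{1/2},$$
where the inner sum is over cubes of side $2^{-k}$. Division by $\|S_Kh\|_{\bar b}$ yields a bound for $|\|S_Kh\|_\delta-\|S_Kh\|_{\bar b}|$.

By (4.2), each squared supremum may be replaced by a weighted mean, which is a quadratic form in $h$. We can therefore sum over an admissible family, using Minkowski's inequality, (3.4) and (4.3). The result is
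$$D(\delta,\bar b)\le C\sum_{k\le K}2^{-k\beta}\Big(\sum_Q\zeta_Q^2\Big)^{1/2}+C2^{-K\beta}\Big(\sum(\delta_i+\bar b_i)\Big)^{1/2}.$$
As $\beta<d/2$, it follows that
$$E_2D^2(\delta,\bar b)\le C2^{K(d-2\beta)}+C2^{-2K\beta}n\varphi(t)\le C(n\varphi(t))^{1-2s}.$$
The function $\varphi^{1-2s}$ is integrable, so $\mathcal I\le Cn^{1-2s}$. $\square$

### 4.2 Necessity

Losses below are defined on finite subsets of $\Theta$ and are zero elsewhere.

*The lower end.* Suppose that $a_n\le Cn^{1-2s}$ along a subsequence. Then $s\le1/2$. For a large constant $L$, divide $[0,1]^d$ into $m$ equal cubes, where $Ln\le m\le2^dLn$. Let $\chi_j$ be the copy, fitted to the $j$-th cube, of a fixed nonzero smooth function with integral zero and support in the open unit cube.

For $\sigma\in\{-1,1\}^m$, put $f_\sigma=\gamma\sum\sigma_j\chi_j$ with $\gamma=cm^{-s}$. Let $\theta_\sigma=u_0+f_\sigma$ for regression and $\theta_\sigma=2\sqrt{1+f_\sigma}$ for density estimation. For small $c$ these functions belong to $\Theta$. The problem is to guess the signs.

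In white noise, the likelihood ratio tests on the cubes are correct independently, each with probability $1/2+\eta$. Here $\eta\asymp\gamma\sqrt{n/m}$, with constants independent of $L$.

In the sample, give $\sigma$ the uniform prior. The signs are independent under the posterior. So the number of correct guesses of any rule is stochastically at most that of the coordinatewise Bayes rule. The numbers $n_j$ of observations in the cubes are ancillary. Given them, the Bayes guesses are correct independently, with probabilities at most $1/2+C\gamma n_j$. The conditional mean number of correct guesses is thus at most $m/2+C\gamma n$. Since $m\eta\ge c\gamma n\sqrt L$, this is at most $m/2+m\eta/4$ for large $L$.

Let the loss be the indicator that fewer than $m/2+m\eta/2$ guesses are correct. Note that $m\eta^2\asymp n^{1-2s}$.

If $s<1/2$, Hoeffding's inequality shows that the minimax error probability is at most $e^{-m\eta^2/2}$ in white noise and at least $1-e^{-m\eta^2/8}$ in the sample. After taking powers $1/a_n$, the first stays away from $1$ and the second tends to $1$.

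If $s=1/2$, then $a_n$ is bounded. At least $m-n$ cubes are empty, so in both models the (conditional) variance of the number of correct guesses is of order $m$. By the Berry–Esseen inequality, the two error probabilities are at most $1/2-c$ and at least $1/2-o(1)$. Again the LD risks stay apart.

*The upper end.* Suppose that $a_n/n$ has a positive limit along a subsequence. Fix distinct $\theta,\theta'\in\Theta$ which agree on a set of positive measure. For $v,v'\ge0$, test between them with losses $e^{-nv/a_n}$ and $e^{-nv'/a_n}$ for the two errors. In either experiment, the $a_n$-th power of the minimax LD risk is within a factor $2$ of
$$\int\min\big(e^{-nv}dP_{n,\theta},\ e^{-nv'}dP_{n,\theta'}\big).$$
By Chernoff, 1952, the logarithm of this integral divided by $n$ converges to
$$\min_{0\le q\le1}\big[\psi_q(P_{1,\theta},P_{1,\theta'})-qv-(1-q)v'\big].$$

Suppose that these limits were the same in the two experiments for all $v,v'$. By convex duality, one observation of the sample would then satisfy $\psi_q=-q(1-q)\|\theta-\theta'\|_2^2/2$ on $[0,1]$. Its log-likelihood ratio would have a nondegenerate normal law. But that law has an atom at zero. So the limiting risks differ for some $v,v'$, and Theorem 4.1 is proved. $\square$

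**Remark 4.1** *For $\beta=d/2$, equivalence fails at bounded speeds and holds for $\log^7n\ll a_n\ll n$. The speeds in between are left open.*

## 5 Statistical Applications

Take arbitrary decision spaces and measurable sets $A_{n,\theta}$ of correct decisions. Let $\varepsilon_n$ be the minimax probability of a wrong decision in one of the models of Section 2.2. Let $\varepsilon_n^G$ be the same quantity in $\mathcal G_n$.

**Proposition 5.1** *Suppose that $a_n=-\log\varepsilon_n^G$ is at least $1$ and satisfies (3.1), or satisfies (4.1) in the setting of Theorem 4.1. Then*
$$\log\varepsilon_n/\log\varepsilon_n^G\to1 .$$

**Proof** By Lemma 2.1(i), $\varepsilon_n^{1/a_n}-(\varepsilon_n^G)^{1/a_n}\to0$, and the second term equals $e^{-1}$. $\square$

The proposition does not require the Gaussian problem to be solved. When it can be solved, we obtain explicit exponents.

**Example 5.1** *Estimation in $L_2$*

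In either setting of Section 4, with any $\beta>0$, call an estimate wrong if its $L_2$-error exceeds $c_n$. Assume that $c_n\to0$ and $nc_n^2\ge CH$ with $C$ large.

In white noise, projection onto $V_{\lceil H\rceil}$ and Gaussian concentration give
$$\varepsilon_n^G\le\exp\big(-(\sqrt n\,c_n-C'\sqrt H)^2/2\big).$$
Two parameters at distance just above $2c_n$ give $\log\varepsilon^G_n\ge-(1+o(1))nc_n^2/2$. Since $1/(2s+1)>1-2s$, Proposition 5.1 applies.

Hence the sample and white noise have the same exponent even when $c_n$ is a large constant multiple of the optimal rate $n^{-\beta/(2\beta+d)}$. If $nc_n^2/H\to\infty$, this exponent is $(1+o(1))nc_n^2/2$. For densities, the minimax probability that $\|\sqrt{\hat f}-\sqrt f\|_2>c_n$ is then $\exp(-(2+o(1))nc_n^2)$.

**Example 5.2** *Random and Deterministic Designs*

Let $d=1$, $\beta\le1$ and $z_{k,n}=k/n$. Gaussian regression on this grid is white noise with $\theta$ replaced by a step function. The replacement costs $\psi_q\le C_qn^{1-2\beta}$. So, under $(P)$ and (3.1), white noise, Gaussian regression, non-Gaussian regression and regression with uniform random design are all LD equivalent.

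Puhalskii and Spokoiny, 1998 compute exponents at speed $n$ for these four models, and find that they depend on the noise and on the design. In the zone (3.1) this dependence disappears, apart from the Fisher information, in every decision problem.

## A Appendix

### A.1 An embedding with a prescribed mean rate

**Lemma A.1** *Let $E\xi=0$, $E\xi^2=w\in(0,1]$ and $E\xi^2e^{c|\xi|}\le Cw$. There are a Brownian motion $B$ and a progressively measurable process $0\le\delta\le1$ such that $M(t)=\int_0^t\sqrt\delta\,dB$ has the following properties:*

1. *$M(\infty)$ has the law of $\xi$;*
2. *$E(M^*)^2e^{cM^*}\le Cw$, where $M^*=\sup_t|M(t)|$, and $E\langle M\rangle_\infty^k\le Cw$ for $k=2,4$;*
3. *$E\delta(t)=w\varphi(t)$, where the probability density $\varphi\le1$ depends only on the constants in the hypothesis and satisfies $\varphi(t)+\bar\varphi(t)\le Ce^{-ct^{1/4}}$.*

**Proof** By Skorokhod, 1965, there are a Brownian motion $B^0$ and a stopping time $\tau$ such that $B^0_\tau$ has the law of $\xi$ and $E\tau=w$. Put $M^*=\sup_{u\le\tau}|B_u^0|$. Doob's $L_2$-inequality for the stopped submartingale $|B^0|e^{c|B^0|/2}$ gives the first bound in property 2.

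Let $u,R\ge1$. If $\tau>u$ and $M^*\le R$, then $\tau>1$ and $B^0$ oscillates by at most $2R$ on $[1,u]$. The last two events are independent, and $P(\tau>1)\le w$. Hence
$$P(\tau>u)\le Cw\big(e^{-cR}+e^{-c(u-1)/R^2}\big).$$
With $R=u^{1/3}$, this is at most $Cwe^{-cu^{1/3}}$. So $E\tau^k\le Cw$ for $k=2,4$.

Let $v(u)=E(\tau-u)_+/w$. Its right derivative is $v'(u)=-P(\tau>u)/w$. For $L\ge1$,
$$v(u)\le L|v'(u)|+Ce^{-cL^{1/3}} .$$
Taking $L=C\log^3(e/v(u))$, we get $|v'|\ge c_1v/\log^3(e/v)$ as long as $v>0$, with a constant $c_1\le1$. The function
$$\bar\varphi(t)=\exp\big(1-(1+4c_1t)^{1/4}\big)$$
satisfies this relation with equality. Put $\varphi=-\bar\varphi'$ and $u(t)=v^{-1}(\bar\varphi(t))$. Then $u$ is absolutely continuous, $0<u'\le1$, and $u(\infty)$ is the essential supremum of $\tau$.

Set $B_t=\int_0^t(u')^{-1/2}\,d(B^0\circ u)$ and $\delta(t)=u'(t)1(\tau>u(t))$. Then $B$ is a Brownian motion, $M(t)=B^0_{\tau\wedge u(t)}$ and $\langle M\rangle_\infty=\tau$. Finally, $E\delta(t)=-wv'(u(t))u'(t)=w\varphi(t)$. $\square$

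### A.2 A bound for random Gram matrices

**Lemma A.2** *In the proof of Lemma 3.4, $E\Gamma^2\le C\log n$.*

**Proof** We use Tropp, 2012, Theorem 1.4. If independent centred symmetric $l\times l$ matrices $Z_i$ satisfy $\|Z_i\|\le L$ and $\|\sum EZ_i^2\|\le\sigma^2$, then
$$P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2l\exp\Big(-\frac{t^2}{2\sigma^2+2Lt/3}\Big).$$
Put $A=\sum\delta_i\phi_i\phi_i^\top$ and $B=EA$. For $r\ge y\ge1$, the inequality with $L=\sigma^2=1/r$ shows that
$$\|(B+r)^{-1/2}(A-B)(B+r)^{-1/2}\|\le\sqrt{y/r}$$
except with probability $8ne^{-3y/8}$. Require this for all $r=2^ky$ with $0\le k\le C\log n$.

For a unit vector $u$, let $\gamma^2=u^\top Bu\le Cn$. Choose $r$ between $\max(\gamma^2,y)$ and twice this number. Then
$$|u^\top Au-\gamma^2|\le2\sqrt{yr}\le3\sqrt y\max(\gamma,\sqrt y),$$
which implies $|\sqrt{u^\top Au}-\gamma|\le3\sqrt y$. Thus $P(\Gamma^2>9y)\le Cn\log n\;e^{-3y/8}$, and integration over $y$ gives the claim. $\square$
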